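# The Statistical Cost of Choosing a Second-Order Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order correction removes nuisance bias in a chosen set of directions, but the right directions are rarely known. We determine the cost of choosing them in the partially linear model. With $M$ candidate spaces of dimension $d$, one of which approximates the two nuisance functions with errors $a$ and $b$, the minimax error is of order
$$
n^{-1/2}+ab+\frac{\sqrt{d\log M}}{n}+\frac{\log M}{n}.
$$
For vanishing $a$ and $b$, equivalence with the oracle estimator can be guaranteed if and only if $ab=o(n^{-1/2})$, $d\log M=o(n)$, and $\log M=o(\sqrt n)$. First-order theory requires $d+\log M=o(\sqrt n)$. The basic estimator is the min–max value of the regression coefficients obtained by controlling for pairs of candidates. A calibrated version adapts to dimension, library size, and both approximation errors, with no condition on the covariate distribution. As an application, we find the minimax rate in the sparse additive partially linear model.

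**Keywords:** Second-order Neyman orthogonality; model selection; oracle inequality; minimax rate; inference after selection.

## 1 Introduction

Inference on a treatment coefficient usually begins by learning how the treatment and the outcome depend on the controls. Debiased machine learning (DML) leaves a bias equal to the product of the two learning errors. A pairwise correction removes the part of this product that lies in a chosen space of functions. Escanciano and Terschuur (2026) characterize the variance it adds, which is of order $d/n^2$ for a space of dimension $d$. They also stress that the best space depends on unknown features of the errors, and propose a rule, ADA, to select it. This raises a second question about cost: how much accuracy must be lost because the correction is chosen from the data?

We answer this question in the partially linear model (PLM). Searching among $M$ corrections multiplies the standard deviation of the correction by $\sqrt{\log M}$ and adds a term $\log M/n$. It does not inflate the first-order standard error, and it preserves the product form of the bias. No estimator does better for all libraries of a given size.

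The two sources of complexity therefore have different effects. Learning a function in the union of the candidates has squared error of order $(d+\log M)/n$, so DML needs both $d$ and $\log M$ to be $o(\sqrt n)$. For the treatment coefficient, that restriction is necessary only for $\log M$. The dimension can be almost $n/\log M$.

The basic estimator regresses the outcome on the treatment and the controls of two candidates at once. It maximizes the coefficient over one candidate and minimizes it over the other. It uses no penalty or variance estimate and allows general heteroskedasticity. It attains the minimax rate unless the two approximation errors are very unequal.

Unequal errors need a further step. A large approximation error interacts with the noise, and the search can exploit that interaction. We prevent this by subtracting the smallest vector that makes the error invisible to the library. On the outcome side this vector depends on the unknown coefficient, which we handle by a randomized iteration. The result is an oracle inequality with product bias over any countable weighted library.

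Two applications show the size of the gain. In a sparse additive model with Lipschitz components and $p$ covariates, DML rate conditions allow about $n^{1/4}$ active components. The sharp limit is $n^{3/8}/\sqrt{\log p}$. With $q$ unknown linear indices and a fixed number of covariates, oracle inference holds for average smoothness above $q/4$, the same threshold as for known indices.

The results have limits. Optimality is in the worst case over libraries, and a particular library may allow more. The case of very unequal errors uses an additional mean-independence condition. The estimators enumerate candidates, so they are not computationally practical for exponentially large libraries.

### 1.1 Relation to existing results

For a single space, the product bias and the variance $d/n^2$ are known (Donald and Newey, 1994; Robins et al., 2008; Cattaneo, Jansson, and Newey, 2018). Liu et al. (2021) adapt along nested spaces, and Cui and Tchetgen Tchetgen (2024) select nuisance learners. The inference theory for ADA allows a bounded number of candidates. With negligible correction variance, it requires the sum of the two squared approximation errors to be $o(n^{-1/2})$ and restricts the Gram matrices. Otherwise it assumes stability and negligible bias of the selected correction.

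Gu et al. (2026) and Gu (2026) describe a learner by its approximation and stochastic errors, and obtain minimax rates over all classes with those errors; see also Hu and Simchi-Levi (2026). Their rates contain the squared stochastic error, which here is $(d+\log M)/n$. Our rate is of smaller order when $d\gg\log M$ and this term dominates. For sparse linear models, $d\lesssim\log M$, and we recover the familiar sparsity term (Belloni, Chernozhukov, and Hansen, 2014; Cai and Guo, 2017).

The closest oracle inequality is that of Laurent and Massart (2000), for a squared norm in Gaussian noise of known level. It has the same complexity term as ours. Polarization turns it into a bound with a sum of squared approximation errors, whereas we obtain their product with unknown heteroskedastic variances.

Several tools have antecedents. Estimators indexed by pairs appear in Goldenshluger and Lepski (2011), and their min–max combination in Juditsky and Nemirovski (2020), for linear functionals. Our calibration constraint resembles the Dantzig selector (Candès and Tao, 2007). Adding noise to limit the bias from data reuse is studied by Russo and Zou (2016). The lower bounds use mixtures of the types in Robins et al. (2009), Ingster, Tsybakov, and Verzelen (2010), and Cai and Guo (2017). The necessity of the term $ab$ is known in related models (Balakrishnan, Kennedy, and Wasserman, 2026; Jin, Mackey, and Syrgkanis, 2025).

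Section 2 describes the model and the library. Section 3 constructs the estimators, Section 4 gives the minimax rate and inference, and Section 5 treats the applications. Section 6 concludes. The remaining proofs are in the appendices.

## 2 The problem: choosing a correction from a library

We observe $(Y_i,D_i,X_i)$ for $i\le n$. Unless stated otherwise, we condition on the covariates and identify a function with its vector of values. The PLM is
$$
Y=\theta_0D+c_0+\varepsilon,\qquad D=\gamma_0+V, \tag{2.1}
$$
with all vectors in $\mathbb R^n$. The norm $\|\cdot\|$ is Euclidean.

First-step fits $\widehat\mu,\widehat\gamma$ from an independent sample can be subtracted from $Y,D$. The model then holds with $\gamma_0-\widehat\gamma$ and $c_0-\widehat\mu+\theta_0\widehat\gamma$ as nuisances. Thus $\gamma_0$ and $c_0$ may also be read as first-step errors.

**Assumption 1 (Errors).** The pairs $(V_i,\varepsilon_i)$ are independent. For constants $\sigma,v>0$ and all real $t$,
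$$
\mathbb E e^{tV_i}\le e^{\sigma^2t^2/2},\qquad 
\mathbb E[e^{t\varepsilon_i}\mid V_i]\le e^{\sigma^2t^2/2},\qquad 
\mathbb EV_i^2\ge v.
$$

A *library* is a countable family of subspaces $S_m\subseteq\mathbb R^n$ with $\dim S_m\le d_m$, together with weights $x_m\ge1$ satisfying $\sum_me^{-x_m}\le1$. It may depend on the covariates and on independent data. For $M$ candidates one can take $x_m=1+\log M$. The *cost* of candidate $m$ is
$$
\kappa_m=\sqrt{d_mx_m}+x_m. \tag{2.2}
$$

We also allow a space $S_0$ of controls that are always included, with $\dim S_0\le n/2$. Write $\Pi_0$ for the orthogonal projection onto $S_0$, and $\Pi_{m_1\cdots m_j}$ for that onto $S_0+S_{m_1}+\dots+S_{m_j}$. Put $R=I-\Pi$, with the same subscripts. The approximation errors are
$$
a_m=\|R_m\gamma_0\|/\sqrt n,\qquad b_m=\|R_mc_0\|/\sqrt n.
$$
Our benchmark is the oracle estimator, which knows both nuisances:
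$$
\theta^*=\theta_0+\frac{V'R_0\varepsilon}{V'R_0V}.
$$
When $\dim S_0$ is proportional to $n$, its variance includes the cost of the common correction at first order.

The correction along $S_m$ solves $D'R_m(Y-\theta D)=0$. The off-diagonal entries of $\Pi_m$ form the pairwise kernel.

Restricting attention to projections loses only constants. Given a kernel matrix $0\preceq K\preceq I$, such as a ridge kernel, take the span of the eigenvectors with eigenvalue at least $1/2$. Its dimension is at most $4\|K\|_F^2$, and its residual projection is at most $2(I-K)$. So $d_m$ plays the role of the squared correction cost.

**Example: selection by captured error.** Let $S_0=\{0\}$, and let $u_1,u_2,u_3$ be orthogonal with squared norm $n$. Take
$$
\gamma_0=t(u_1+u_2),\quad c_0=t(u_2+3u_3),\quad 
S_1=\operatorname{span}(u_1,u_2),\quad S_2=\operatorname{span}(u_1,u_3).
$$
ADA adds the two captured squared errors, each divided by its maximum over the candidates. Without noise, the scores are $10/9$ and $3/2$. It therefore selects $S_2$, which leaves bias $t^2$ in the moment, although $S_1$ leaves none. A product bound requires a different principle.

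## 3 Saddle-point correction and oracle inequalities

Throughout, $C$ denotes a finite constant and $\epsilon_0\in(0,1]$ a sufficiently small one. They depend only on $\sigma$, $v$, and the bound $B$ introduced below. The symbol $\xi$ denotes a nonnegative random variable with $\mathbb E\xi^2\le C$. Both $C$ and $\xi$ may change from line to line.

A candidate is *eligible* if $d_m\le\epsilon_0n$ and $a_m,b_m\le\epsilon_0$.

### 3.1 The saddle-point estimator

For a finite library, define
$$
\widehat\theta=\min_m\max_l\ \frac{D'R_{ml}Y}{D'R_{ml}D}. \tag{3.1}
$$
A ratio with zero denominator is set to zero.

**Lemma 1.** If $t_{ml}=t_{lm}$, then $\min_{m'}\max_lt_{m'l}$ lies between $\min_lt_{ml}$ and $\max_lt_{ml}$, for every $m$.

*Proof.* For the upper bound take $m'=m$. For the lower bound use $\max_lt_{m'l}\ge t_{m'm}=t_{mm'}$. ∎

Adding controls cannot increase either approximation error. Every entry in the row of a good candidate therefore has small bias, and Lemma 1 transfers this to $\widehat\theta$ without identifying that row.

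Write $\bar d$ and $\bar x$ for the largest dimension bound and weight in the library in use. For a budget $\kappa$, put $\nu=\sqrt{(\bar d+\kappa)/n}$.

**Theorem 1 (The saddle-point estimator).** Suppose Assumption 1 holds, $\bar d\le\epsilon_0n$, and $\max_m\kappa_m\le\kappa\le\epsilon_0n$. For each eligible $m$, with probability at least $1-C/n$, we have $|\theta^*-\theta_0|\le\xi/\sqrt n$ and
$$
|\widehat\theta-\theta^*|\le C\Big\{a_mb_m+\frac\kappa n+(a_m+b_m)\sqrt{\frac{\bar x}n}\Big\}+(a_m+b_m+\nu)\frac{\xi}{\sqrt n}. \tag{3.2}
$$

Suppose the candidates have a common dimension $d$ and weight $x$. The third term in braces is absorbed by the first two when $a_m\asymp b_m$. It is also absorbed when both errors exceed $\sqrt{x/n}$, or both are below $\sqrt{(d+x)/n}$. We next remove it altogether.

### 3.2 Calibration and the product bound

**Assumption 2 (Reverse mean independence and bounds).** For all real $t$, $\mathbb E[e^{tV_i}\mid\varepsilon_i]\le e^{\sigma^2t^2/2}$. Moreover, $|\theta_0|\le B$ and $\|\gamma_0\|\le B\sqrt n$. The bounds $\sigma,v,B$ are known.

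Under Assumption 1, the first condition holds whenever $V_i$ and $\varepsilon_i$ are independent given the covariates. Their laws may vary with $i$.

Fix a budget $\kappa$ and let $\mathcal L_\kappa=\{m:\kappa_m\le\kappa,\ d_m\le\epsilon_0n\}$. This set has at most $e^\kappa$ elements, and all candidate indices below range over it. Define the seminorm
$$
|z|_m=\max_{l_1,l_2,l_3}\frac{\|(\Pi_{ml_1l_2l_3}-\Pi_{ml_1l_2})z\|}{\sqrt{d_{l_3}+\kappa}}. \tag{3.3}
$$
It measures how much of $z$ further candidates can explain once $S_m$ is included. With $\lambda=8\sigma(1+B)$, let
$$
\operatorname{Cal}(z)=\arg\min_{(m,r)}\{\|r\|:\ |z-r|_m\le\lambda\}, \tag{3.4}
$$
with ties resolved in a fixed order. For each $m$ this is a feasible convex problem.

> **Procedure 1: the calibrated saddle-point estimator**
>
> 1. *Treatment.* Compute $(\widehat m,\widehat g)=\operatorname{Cal}(D)$. Set $t_0=0$ and $K=\lceil\log_2n\rceil$. Repeat Steps 2 and 3 for $j=0,\dots,K$.
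> 2. *Outcome.* Draw a fresh $Z_j\sim N(0,I_n)$ and compute $(\widehat m_j,\widehat h_j)=\operatorname{Cal}(Y-t_jD+\sigma Z_j)$.
> 3. *Update.* Compute
> $$s_{j+1}=\min_m\max_l\frac{(D-\widehat g)'R_{ml\widehat m\widehat m_j}(Y-\widehat h_j)}{(D-\widehat g)'R_{ml\widehat m\widehat m_j}D},$$
> and let $t_{j+1}$ be $s_{j+1}$ clipped to $[-B,B]$.
> 4. *Report* $\widetilde\theta_\kappa=s_{K+1}$.

The offsets have minimal norm, so they enlarge the approximation errors by at most a constant factor, apart from a term due to $t_j\ne\theta_0$. The added noise limits what $\widehat h_j$ can learn about $V$ through that discrepancy. This makes the error of the iteration contract.

**Theorem 2 (Oracle inequality with product bias).** Suppose Assumptions 1 and 2 hold.

(a) Let $2\log n\le\kappa\le\epsilon_0n$. For each eligible $m\in\mathcal L_\kappa$, with probability at least $1-C/n$, we have $|\theta^*-\theta_0|\le\xi/\sqrt n$ and
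$$
|\widetilde\theta_\kappa-\theta^*|\le C\Big(a_mb_m+\frac\kappa n\Big)+(a_m+b_m+\nu)\frac\xi{\sqrt n}. \tag{3.5}
$$

(b) For every countable library there is an estimator $\check\theta$, built from the $\widetilde\theta_\kappa$, such that
$$
\mathbb E|\check\theta-\theta_0|\le C\left[\frac1{\sqrt n}+\inf_{m\ \mathrm{eligible}}\Big\{a_mb_m+\frac{\sqrt{d_mx_m}+x_m}n\Big\}\right]. \tag{3.6}
$$

The constants do not depend on the covariates or the library. There is no condition on eigenvalues, leverage, or the stability of selection.

## 4 Minimum cost and inference

From now on $S_0=\{0\}$. For the lower bounds, take $\sigma\ge1$, $v\le1/2$, and $B\ge2$.

### 4.1 The minimax cost of choice

Fix a covariate law $F$ and $M$ function spaces of dimension at most $d$. Let $\mathcal P(a,b)$ contain the laws of iid observations from (2.1), with $X_i\sim F$, that satisfy three conditions:

- $|\theta_0|\le B$.
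- Given the covariates, the errors obey Assumption 1 and the first condition of Assumption 2.
- With probability at least $1-1/n$, $\|\gamma_0\|\le B\sqrt n$ and some candidate has $a_m\le a$ and $b_m\le b$.

Define
$$
\mathcal R_n(d,M,a,b)=\sup_{F,\ \mathrm{library}}\ \inf_T\ \sup_{P\in\mathcal P(a,b)}\mathbb E_P|T-\theta_0|.
$$
The estimator $T$ may be randomized and may use knowledge of $F$.

**Theorem 3 (Minimum cost of choosing a correction).** Let $1\le d\le\epsilon_0n$, $2\le M\le e^n$, and $0\le a,b\le\epsilon_0$.

(a) Up to constants depending only on $\sigma,v,B$,
$$
\mathcal R_n(d,M,a,b)\asymp\frac1{\sqrt n}+ab+\frac{\sqrt{d\log M}}n+\frac{\log M}n. \tag{4.1}
$$

(b) Let $d,M,a,b$ vary with $n$, with $a+b\to0$. Estimators satisfying $\sqrt n(T-\theta^*)\to_p0$ uniformly over $\mathcal P(a,b)$ exist for all covariate laws and libraries if and only if
$$
ab=o(n^{-1/2}),\qquad d\log M=o(n),\qquad \log M=o(\sqrt n). \tag{4.2}
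$$

The estimator attaining (4.1) uses neither $F$ nor $(a,b)$. Not knowing them costs at most a constant factor.

The theorem also describes the case where the correction contributes to first-order variance. If the candidates have dimension proportional to $n$, an unbounded number of them can rule out root-$n$ estimation. By contrast, a large space common to all candidates does not enter $\kappa_m$ in Theorems 1 and 2.

### 4.2 Inference after the search

Let $T$ be $\widehat\theta$ or $\widetilde\theta_\kappa$. Let $\widehat V$ be the shortest of the vectors $R_lD$, and $\widehat\varepsilon$ the shortest of the vectors $R_l(Y-TD)$. For a truncation level $\tau_n$, put
$$
\widehat{\mathrm{se}}^{\,2}=\|\widehat V\|^{-4}\sum_i\min\{\widehat V_i^2\widehat\varepsilon_i^2,\tau_n\}.
$$

**Corollary 1 (Oracle inference).** Assume the conditions of Theorem 1 if $T=\widehat\theta$, and those of Theorem 2(a) if $T=\widetilde\theta_\kappa$. Suppose that:

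- $\kappa=o(\sqrt n)$ and $\liminf n^{-1}\sum_i\mathbb E[V_i^2\varepsilon_i^2]>0$.
- Some candidate within the budget has $a_m+b_m\to0$ and $a_mb_m=o(n^{-1/2})$.
- If $T=\widehat\theta$, that candidate also has $(a_m+b_m)\sqrt{\bar x}\to0$.

Then $\sqrt n(T-\theta^*)\to_p0$. If $\tau_n\to\infty$ and $\sqrt{\tau_n}(a_m+b_m+\nu)\to0$, then $(T-\theta_0)/\widehat{\mathrm{se}}\Rightarrow N(0,1)$.

For a library of polynomial size, the extra condition on $\widehat\theta$ asks only that both errors be $o(1/\sqrt{\log n})$.

## 5 Further Applications

### 5.1 Sparse additive controls

Let the observations be iid. Suppose $X$ consists of $p$ independent blocks, each with an unknown law on $[0,1]^q$. Each of $\gamma_0$ and $c_0$ is a sum of functions of at most $k$ distinct blocks, one function per block. Every component has Hölder norm of order $s$ at most $k^{-1/2}$, which keeps the variance of the sum bounded. The errors satisfy Assumption 1 given the covariates, and $|\theta_0|\le1$. Put
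$$
\rho_n=\Big(\frac{k\sqrt{\log p}}n\Big)^{4s/(4s+q)}+\frac{k\log p}n.
$$

**Theorem 4 (The sparse additive PLM).** Suppose $s>q/4$, $p\ge2k^3$, and $k\rho_n\le1$. The minimax absolute error for $\theta_0$ is of order $n^{-1/2}+\rho_n$, with constants depending only on $s,q,\sigma,v$. It is attained by (3.1), clipped to $[-1,1]$.

In this range, root-$n$ estimation is possible exactly when
$$
k\sqrt{\log p}\lesssim n^{1/2-q/(8s)}\qquad\text{and}\qquad k\log p\lesssim\sqrt n.
$$
The squared error for learning the nuisances is of order $(k/n)^{2s/(2s+q)}+k\log p/n$; see Raskutti, Wainwright, and Yu (2012) for $q=1$. The DML product condition therefore requires $k=o(n^{1/2-q/(4s)})$. For $q/4<s\le q/2$ it fails even when $k=1$.

### 5.2 Unknown indices

Let the covariates be arbitrary points in the unit ball of $\mathbb R^p$. Suppose $\gamma_0(x)=f_1(\Gamma_1'x)$ and $c_0(x)=f_2(\Gamma_2'x)$. The unknown $p\times q$ matrices $\Gamma_j$ have columns of norm at most one, and $f_j$ lies in a fixed Hölder ball of order $s_j>0$. Put $s=(s_1+s_2)/2$.

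**Corollary 2.** Under Assumptions 1 and 2, there are a library and a budget for which $\sqrt n(\widetilde\theta_\kappa-\theta^*)\to_p0$, provided
$$
p\log n=o\big(n^{\min\{1/2,\ 1-q/(4s)\}}\big).
$$

The indices need not be identified, and the covariates need not have a density.

## 6 Conclusion

In the PLM, choosing among $M$ corrections of dimension $d$ costs $(\sqrt{d\log M}+\log M)/n$ and preserves the product bias. This gives a necessary and sufficient condition for oracle inference that is weaker than learning the nuisances at rate $n^{-1/4}$. Two questions remain open: whether Assumption 2 is needed for very unequal errors, and what the corresponding cost is for average treatment effects with an unknown covariate law.

# Appendix

## A Proofs for Section 3

### A.1 Maximal inequalities and a common expansion

Let $\zeta$ have independent coordinates with $\mathbb Ee^{t\zeta_i}\le e^{\sigma^2t^2/2}$. For a fixed vector $w$ and a projection $Q$ of rank at most $d$,
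$$
\mathbb P(|w'\zeta|>\sigma\|w\|\sqrt{2t})\le2e^{-t},\qquad
\mathbb P\{\|Q\zeta\|^2>\sigma^2(2d+3t)\}\le e^{-t}. \tag{A.1}
$$
The second bound follows from Hsu, Kakade, and Zhang (2012), whose threshold is $\sigma^2(d+2\sqrt{dt}+2t)$.

Consider vectors $w_i$, or projections $Q_i$ of rank at most $d_i$, with weights $y_i\ge0$ satisfying $\sum_ie^{-y_i}\le4$. Let $W$ and $W'$ be the smallest nonnegative numbers such that, for all $i$,
$$
|w_i'\zeta|\le\sigma\|w_i\|(\sqrt{2y_i}+W),\qquad
\|Q_i\zeta\|\le\sigma(\sqrt{2d_i+3y_i}+W'). \tag{A.2}
$$
A union bound gives $\mathbb P(W>t)\le8e^{-t^2/2}$ and $\mathbb P(W'>t)\le4e^{-t^2/3}$. In particular, $\mathbb Ee^{W^2/4}\le C$.

These facts apply to $V$, and to $\varepsilon$ given $V$. Under Assumption 2 they also apply to $V$ given $\varepsilon$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives, for any projection $Q$,
$$
\mathbb P(|V'QV-\mathbb EV'QV|>t)\le2\exp\{-C^{-1}\min(t^2/n,t)\}.
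$$
Since $\mathbb EV'R_0V\ge vn/2$, with probability at least $1-C/n$,
$$
\|V\|^2\le2\sigma^2n,\qquad J_0:=V'R_0V\ge vn/4. \tag{A.3}
$$

In the rest of this appendix, fix an eligible $m$ and write $a=a_m$ and $b=b_m$.

**Lemma 2 (Expansion).** Assume the conditions of Theorem 1. There is an event $E_0$, of probability at least $1-C/n$, on which (A.3) holds, $|\theta^*-\theta_0|\le\xi/\sqrt n$, and the following is true. For all $R=R_{ml_1l_2l_3}$ and all vectors $g,h$ with $\|g\|\le\sqrt n\,a$,
$$
\left|\frac{(D-g)'R(Y-h)}{(D-g)'RD}-\theta^*\right|
\le\frac Cn\big\{|\widetilde g'R\widetilde h|+|V'R\widetilde h|+|\varepsilon'R\widetilde g|+\kappa\big\}+(a+\nu)\frac\xi{\sqrt n},
$$
where $\widetilde g=\gamma_0-g$ and $\widetilde h=c_0-h$. The variable $\xi$ does not depend on $R,g,h$.

*Proof. Step 1: the quadratic noise.* Order the indices so that $x_{l_1}\le x_{l_2}\le x_{l_3}$. Write $Q=R_0-R=Q_0+\dots+Q_3$, where $Q_0=\Pi_m-\Pi_0$ and
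$$
Q_i=\Pi_{ml_1\cdots l_i}-\Pi_{ml_1\cdots l_{i-1}},\qquad i=1,2,3.
$$
The projection $Q_i$ has rank at most $d_{l_i}$. Give it the weight $y_i=x_{l_1}+\dots+x_{l_i}\le3x_{l_i}$, and put $y_0=0$. Over all tuples of length at most three, the numbers $e^{-y}$ sum to at most four.

Apply (A.2) to $V$ with these projections, and then to $\varepsilon$ with the vectors $Q_iV$. Since $\sqrt{x_l(d_l+x_l)}\le\kappa_l\le\kappa$, uniformly over the indices,
$$
\|QV\|\le C\nu\sqrt n+4\sigma W',\qquad |V'Q\varepsilon|\le C\kappa+\xi\nu\sqrt n. \tag{A.4}
$$
Let $E_0$ be the event (A.3) intersected with $\{4\sigma W'\le\sqrt{vn}/8\}$. For small $\epsilon_0$, we have $\|QV\|^2\le vn/16$ on $E_0$.

*Step 2: the denominator.* The denominator is $J=(V+\widetilde g)'R(V+\gamma_0)$. Since $\|R\gamma_0\|\le\sqrt n\,a$ and $\|R\widetilde g\|\le2\sqrt n\,a$,
$$
|J-J_0|\le\|QV\|^2+Cna
$$
on $E_0$. Hence $J\ge vn/8$ for small $\epsilon_0$. Because $\nu\sqrt n\ge1$, we also have $|J-J_0|\le Cn(a+\nu)(1+W')$.

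*Step 3: the ratio.* Put $A_0=V'R_0\varepsilon$. The ratio equals $\theta_0+A/J$, where
$$
A=A_0-V'Q\varepsilon+\widetilde g'R\widetilde h+V'R\widetilde h+\varepsilon'R\widetilde g.
$$
Its difference from $\theta^*$ is $(A-A_0)/J+A_0(J_0-J)/(JJ_0)$. Conditioning on $V$ shows that $A_0/\sqrt n$ has a bounded fourth moment. Together with (A.4) and Step 2, this proves the claims. ∎

### A.2 Proofs of the oracle inequalities

**Proof of Theorem 1.** Apply Lemma 2 with $g=h=0$ and $R=R_{ml}$. We have $|\gamma_0'Rc_0|\le nab$. Apply (A.2) to the vectors $R_{ml}c_0$ and $R_{ml}\gamma_0$, with weights $x_l$. For all $l$,
$$
|V'Rc_0|+|\varepsilon'R\gamma_0|\le\sqrt n(a+b)(C\sqrt{\bar x}+\xi).
$$
Thus every entry in row $m$ satisfies (3.2), and Lemma 1 applies. ∎

**Proof of Theorem 2(a).** Put $\Delta_j=\theta_0-t_j$, so that $|\Delta_j|\le2B$. The input to the outcome calibration is
$$
z_j=c_0+\Delta_j\gamma_0+\zeta_j,\qquad \zeta_j=\varepsilon+\Delta_jV+\sigma Z_j.
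$$

*Step 1: the size of the offsets.* The seminorms (3.3) involve at most $e^{4\kappa}$ projections. Apply (A.1) with $t=5\kappa$. For each $\zeta$ among $V,\varepsilon,\sigma Z_0,\dots,\sigma Z_K$, we obtain $\max_l|\zeta|_l\le4\sigma$ except with probability $e^{-\kappa}\le n^{-2}$.

Let $E_1$ be the intersection of these events with $E_0$. It has probability at least $1-C/n$. On $E_1$, both $|V|_l$ and $|\zeta_j|_l$ are at most $\lambda$ for all $l$.

Hence $(m,R_m\gamma_0)$ is feasible for $\operatorname{Cal}(D)$, and $(m,R_m(c_0+\Delta_j\gamma_0))$ is feasible for $\operatorname{Cal}(z_j)$. By minimality,
$$
\|\widehat g\|\le\sqrt n\,a,\qquad \|\widehat h_j\|\le\sqrt n(b+|\Delta_j|a).
$$
Write $\widetilde g=\gamma_0-\widehat g$, $\widetilde h=c_0-\widehat h_j$, and $R=R_{ml\widehat m\widehat m_j}$. On $E_1$,
$$
\|R_m\widetilde g\|\le2\sqrt n\,a,\qquad 
\|R_m\widetilde h\|\le C\sqrt n(a+b),\qquad 
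|\widetilde g'R\widetilde h|\le4nab+2na^2|\Delta_j|. \tag{A.5}
$$

*Step 2: the term $V'R\widetilde h$.* For all $l_1,l_2$, define
$$
w_0=R_{\widehat m_jm}\widetilde h,\qquad 
w_{l_1}=(\Pi_{\widehat m_jml_1}-\Pi_{\widehat m_jm})\widetilde h,\qquad 
w_{l_1l_2}=(\Pi_{\widehat m_jml_1l_2}-\Pi_{\widehat m_jml_1})\widetilde h,
$$
with weights $0$, $x_{l_1}$, and $x_{l_1}+x_{l_2}$. This family depends on the data only through $z_j$. Let $W_j=W(V,z_j)$ be the number defined for it by (A.2).

Each vector has norm at most $\|R_m\widetilde h\|$. Moreover,
$$
\widetilde h=(z_j-\widehat h_j)-\zeta_j-\Delta_j\gamma_0.
$$
The projections defining $w_{l_1}$ and $w_{l_1l_2}$ occur in the seminorm $|\cdot|_{\widehat m_j}$ and annihilate $S_0+S_m$. So, on $E_1$, such a vector $w$ with last index $l'$ satisfies
$$
\|w\|\le2\lambda\sqrt{d_{l'}+\kappa}+|\Delta_j|\sqrt n\,a. \tag{A.6}
$$

Order the pair $l,\widehat m$ as $l_1,l_2$, with $x_{l_1}\le x_{l_2}$. Then $R\widetilde h=w_0-w_{l_1}-w_{l_1l_2}$, and each nonzero weight is at most twice that of the last index.

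In (A.2), bound the coefficient of $W_j$ by (A.5), and the coefficient of $\sqrt{2y}$ by (A.6). Since $\sqrt{x_{l'}(d_{l'}+\kappa)}\le2\kappa$ and $x_{l'}\le n$, for all $l$,
$$
|V'R\widetilde h|\le C\{\kappa+na|\Delta_j|+\sqrt n(a+b)W_j\}. \tag{A.7}
$$

*Step 3: the dependence of $z_j$ on $V$.* Let $z^\circ=c_0+\varepsilon+\sigma Z_j$. Conditioning on $(\varepsilon,Z_j)$ and using Assumption 2 gives $\mathbb E\exp\{W(V,z^\circ)^2/4\}\le C$.

Now $z_j=z^\circ+\sigma u$, where $u=\Delta_jD/\sigma$ is determined by the data and $Z_0,\dots,Z_{j-1}$. Conditionally on these, use the Gaussian identity
$$
\mathbb E\big[F(Z+u)e^{-u'Z-\|u\|^2/2}\big]=\mathbb EF(Z).
$$
It shows that $H=W_j^2/4-u'Z_j-\|u\|^2/2$ satisfies $\mathbb Ee^H\le C$, and hence $\mathbb EH_+\le C$.

Let $G=u'Z_j/\|u\|$, with $G=0$ if $u=0$. Then $\mathbb EG^2\le1$ and $W_j^2/4\le H_++G^2/2+\|u\|^2$. Since $\|D\|\le C\sqrt n$ on $E_1$, we have there
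$$
W_j\le\xi_j+C\sqrt n|\Delta_j|,\qquad \mathbb E\xi_j^2\le C. \tag{A.8}
$$

*Step 4: the term $\varepsilon'R\widetilde g$.* Repeat Step 2 with $\widetilde g$ in place of $\widetilde h$, exchanging $\widehat m$ and $\widehat m_j$. The family now depends only on $D$, so (A.2) applies to $\varepsilon$ given $V$. Since $\widetilde g=(D-\widehat g)-V$, (A.6) holds without its last term. Thus, for all $l$,
$$
|\varepsilon'R\widetilde g|\le C\kappa+\xi\sqrt n\,a. \tag{A.9}
$$

*Step 5: contraction.* Combine Lemmas 1 and 2 with (A.5) and (A.7)–(A.9). On $E_1$,
$$
|s_{j+1}-\theta^*|\le C\Big(ab+\frac\kappa n\Big)+(a+b+\nu)\frac{\xi_j}{\sqrt n}+C(a+b)|\Delta_j|. \tag{A.10}
$$
The constants do not increase as $\epsilon_0$ decreases, so we may assume $C(a+b)\le1/2$. Clipping does not increase the distance to $\theta_0$. Therefore
$$
|\Delta_{j+1}|\le\tfrac12|\Delta_j|+C(ab+\kappa/n)+\xi_j/\sqrt n.
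$$
Iterate, using $2^{-K}\le1/n$ and Minkowski's inequality, to obtain $|\Delta_K|\le C(ab+\kappa/n)+\xi/\sqrt n$. Substitution into (A.10) with $j=K$ proves (3.5). ∎

**Proof of Theorem 2(b).** We use the method of Lepski (1990). The estimator will be clipped to $[-B,B]$, so we may assume $n$ is large.

Let $\kappa^{(i)}=2^i\sqrt n$ for $0\le i\le\bar\imath$, where $\bar\imath$ is the last index with $\kappa^{(i)}\le\epsilon_0n$. Let $C_1\ge1$ be the constant in (3.5). Let $I_i$ be the interval with center $\widetilde\theta_{\kappa^{(i)}}$ and radius $3C_1\kappa^{(i)}/n$, or $\mathbb R$ if $\mathcal L_{\kappa^{(i)}}$ is empty. Find the smallest $i$ for which $\bigcap_{i'\ge i}I_{i'}$ is nonempty. Let $\check\theta$ be the point of this intersection nearest zero, clipped to $[-B,B]$.

Let $i^*$ be the first index with $\kappa^{(i^*)}\ge\max(\kappa_m,nab)$. If there is none, the bound for this $m$ is trivial. By part (a), except with probability $C\log n/n$,
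$$
|\widetilde\theta_{\kappa^{(i)}}-\theta_0|\le2C_1\kappa^{(i)}/n+\xi_i/\sqrt n\qquad(i^*\le i\le\bar\imath).
$$
On this event, $\theta_0\in I_i$ whenever $i\ge i^*$ and $\xi_i\le2^i$.

Let $i^\circ\ge i^*$ be the first index from which all the inequalities $\xi_i\le2^i$ hold, allowing $i^\circ=\bar\imath+1$. If $i^\circ\le\bar\imath$, the chosen point and $\theta_0$ both belong to $I_{i^\circ}$. Otherwise the error is at most $2B$. In both cases, $|\check\theta-\theta_0|\le C2^{i^\circ}/\sqrt n$.

Chebyshev's inequality gives
$$
\mathbb E2^{i^\circ}\le2^{i^*}+\sum_{i\ge i^*}2^{i+1}\mathbb P(\xi_i>2^i)\le2^{i^*}+C.
$$
Finally, $2^{i^*}/\sqrt n\le n^{-1/2}+2(ab+\kappa_m/n)$. ∎

## B Proofs for Section 4

We use the following two-point bound. Let $P_0$ be a law of the sample in the model. Let $\bar P$ be a mixture of such laws with a common coefficient, at distance $\delta$ from that of $P_0$. If $\bar L=d\bar P/dP_0$, then
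$$
\inf_T\sup_P\mathbb E_P|T-\theta_0|\ge\frac\delta2\int\min(dP_0,d\bar P)\ge\frac{\delta}{4\,\mathbb E_0\bar L^2}. \tag{B.1}
$$
The last step uses $\int\min(dP_0,d\bar P)\ge e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Lemma 2.6) and $\mathrm{KL}\le\log\mathbb E_0\bar L^2$.

**Proof of Theorem 3.** For the upper bound in (a), condition on the covariates and apply Theorem 2(b) with $x_m=1+\log M$. Sufficiency in (b) follows from Theorem 2(a), with $\kappa=\max(\kappa_m,2\log n)$. We turn to the lower bounds.

*Step 1: a Gaussian family.* Let $X$ be standard Gaussian, with $M$ blocks of length $d$ and one extra block of length $n^2$. Candidate $m$ consists of the linear functions of block $m$. Under $P_0$, let $(D,Y)\sim N(0,I_2)$ independently of $X$, so that $\theta_0=0$.

For a unit vector $\beta$ and $\alpha\in\mathbb R^2$ with $r=\|\alpha\|^2\le1/2$, let
$$
(D,Y)'\mid X\sim N(\alpha\,\beta'X,\ I_2-\alpha\alpha').
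$$
This is a PLM with independent Gaussian errors and
$$
\theta_0=-\frac{\alpha_1\alpha_2}{1-\alpha_1^2},\qquad 
\gamma_0(x)=\alpha_1\beta'x,\qquad 
c_0(x)=\frac{\alpha_2\,\beta'x}{1-\alpha_1^2}.
$$
The marginal law of $(D,Y)$ remains $N(0,I_2)$. Also, $\sum_i(\beta'X_i)^2\le9n$ with probability at least $1-e^{-2n}$.

For Gaussian covariances $I+A$ and $I+\widetilde A$, the inner product of the likelihood ratios under $N(0,I)$ is $\det(I-A\widetilde A)^{-1/2}$. Here $A\widetilde A$ has eigenvalue $r\beta'\widetilde\beta$ twice, and its other eigenvalues are zero. For the full sample,
$$
\mathbb E_0[L_\beta L_{\widetilde\beta}]=(1-r\beta'\widetilde\beta)^{-n}\le\exp(2nr|\beta'\widetilde\beta|). \tag{B.2}
$$
If $\varrho$ is the average of $N$ independent signs, then for $t\ge0$,
$$
\mathbb Ee^{t|\varrho|}\le\min\{e^t,\ 2e^{t^2/(2N)}\}. \tag{B.3}
$$

*Step 2: the cost of choice.* Choose one of the $M$ blocks uniformly, and let $\beta$ have independent entries $\pm d^{-1/2}$ in it. Take $\alpha_1=\alpha_2$, with
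$$
2nr=\max(\log M,\sqrt{d\log M}).
$$
Both nuisances belong to one candidate, so these laws lie in $\mathcal P(0,0)$.

Two draws use the same block with probability $1/M$ and are otherwise orthogonal. Thus (B.2) and (B.3) give $\mathbb E_0\bar L^2\le3$. Since $|\theta_0|\ge r/2$, (B.1) gives the last two terms of (4.1).

*Step 3: the remaining terms.* Let $\beta$ have independent entries $\pm1/n$ in the extra block, and take $\alpha=(a,b)'/4$. These laws lie in $\mathcal P(a,b)$. They satisfy $\mathbb E_0\bar L^2\le4$ and $|\theta_0|\ge ab/16$.

For the term $n^{-1/2}$, compare $\theta_0=0$ with $\theta_0=n^{-1/2}$, using zero nuisances and standard Gaussian errors. Then $\mathrm{KL}=1/2$.

*Step 4: necessity in (b).* Suppose (4.2) fails. Along a subsequence, one of the two mixtures has $\theta_0\le-\eta/\sqrt n$ for a fixed $\eta>0$. Shrink $\alpha$ until equality holds. The second-moment bounds remain valid, so $\bar P$ is contiguous to $P_0$.

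Suppose $T$ is uniformly equivalent to $\theta^*$. Under $P_0$, $\theta^*=D'Y/D'D$. By contiguity, $\sqrt n(T-D'Y/D'D)\to_p0$ under $\bar P$ as well. The marginal law of $(D,Y)$ is unchanged, so $\sqrt n\,T\Rightarrow N(0,1)$ under $\bar P$. The same must then hold for $\sqrt n\,\theta^*$.

Under each alternative, however, $\sqrt n\,\theta^*$ is symmetric about $-\eta$. This is a contradiction. ∎

**Proof of Corollary 1.** Since $\bar d\le\kappa^2=o(n)$, we have $\nu\to0$. The equivalence follows from (3.2) or (3.5). Lyapunov's theorem applies to $\sum_iV_i\varepsilon_i$, so only the standard error remains.

Suppose $z=f+\zeta$ and $\widehat l$ minimizes $\|R_lz\|$. With $\Pi=\Pi_{m\widehat l}$, minimality gives
$$
\|\Pi z-\Pi_{\widehat l}z\|\le\|\Pi z-\Pi_mz\|\le\|\Pi\zeta\|+\|R_mf\|.
$$
The same bound holds for $\|\Pi z-f\|$. Hence $\|R_{\widehat l}z-\zeta\|\le2(\|\Pi\zeta\|+\|R_mf\|)$.

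Apply this with $(f,\zeta)=(\gamma_0,V)$ and with $(f,\zeta)=(c_0+(\theta_0-T)D,\varepsilon)$. By (A.2),
$$
\|\widehat V-V\|+\|\widehat\varepsilon-\varepsilon\|=O_p\{\sqrt n(a_m+b_m+\nu)\}.
$$
By Cauchy–Schwarz, $n^{-1}\sum_i|\widehat V_i\widehat\varepsilon_i-V_i\varepsilon_i|=O_p(a_m+b_m+\nu)$.

The map $y\mapsto\min(y^2,\tau_n)$ is $2\sqrt{\tau_n}$-Lipschitz, and the $V_i\varepsilon_i$ have bounded fourth moments. It follows that
$$
\frac1n\sum_i\min(\widehat V_i^2\widehat\varepsilon_i^2,\tau_n)=\frac1n\sum_i\mathbb E[V_i^2\varepsilon_i^2]+o_p(1).
$$
Since $\|\widehat V\|/\|V\|\to_p1$, the result follows. ∎

## C Proofs for Section 5

**Proof of Theorem 4.** Put $N^*=\{n/(k\sqrt{\log p})\}^{2q/(4s+q)}\ge1$. Partition the unit cube into $N$ equal cubes, with $2^{-q}N^*\le N\le N^*$.

*Step 1: the upper bound.* For each set of $2k$ blocks, take the sums of piecewise polynomials of degree less than $s$ in these blocks. Then $d\le CkN$ and $\bar x\le Ck\log p$, so $\kappa/n\le C\rho_n$.

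Since $k^2\log p\le n$ and $s>q/4$, we have $d/n\to0$ uniformly. The bound is trivial if $\kappa>\epsilon_0n$.

For a candidate containing the active blocks, each component is approximated uniformly within $Ck^{-1/2}N^{-s/q}$. The candidate contains the constants, so the component errors can be centered. Independence of the blocks then gives
$$
\mathbb E(a_m^2+b_m^2)\le CN^{-2s/q}\le C\rho_n.
$$
By Markov's inequality, this candidate is eligible except with probability $C\rho_n$. Also, $(a_m+b_m)\sqrt{\bar x/n}\le a_m^2+b_m^2+\kappa/n$. Theorem 1 gives the upper bound.

*Step 2: the alternatives.* Take uniform covariates. Fix a smooth $\psi$, supported inside the unit cube, with $\int\psi=0$ and $\int\psi^2=1$. For signs $\omega\in\{\pm1\}^N$, let $f_\omega$ equal $\sqrt u\,\omega_j$ times the translated and dilated copy of $\psi$ on cube $j$. Then $\int f_\omega^2=u$, its supremum is at most $C\sqrt u$, and its Hölder norm is at most $C\sqrt u\,N^{s/q}$.

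Form $k$ disjoint groups of $G=\lfloor p/k\rfloor$ blocks. The condition $p\ge2k^3$ gives $G/k\ge p^{1/3}$. Independently in each group, choose a block and a sign vector uniformly. Let $f$ be the sum of the resulting $k$ functions, and put $r=ku=\mathbb Ef^2$. We will ensure $|f|\le1/2$.

Under the alternative, $D,Y\in\{\pm1\}$ are conditionally independent with common mean $f(X)$. Then $\theta_0=0$ and $\gamma_0=c_0=f$. Under the null, $(D,Y)$ is independent of $X$, with probabilities $(1+rDY)/4$. Then $\theta_0=r$ and both nuisances vanish. Assumption 1 holds in both cases.

*Step 3: the second moment.* For one observation, summing over $(D,Y)$ gives
$$
\mathbb E_0[L_fL_{\widetilde f}]=1+\frac{2\,\mathbb E[f\widetilde f]}{1+r}+\frac{\operatorname{Cov}(f^2,\widetilde f^2)}{1-r^2}.
$$
Let $\mathcal I$ be the set of groups in which the two draws select the same block. For $i\in\mathcal I$, let $\varrho_i$ be the average product of their signs. The components are centered and independent, so $\mathbb E[f\widetilde f]=u\sum_{i\in\mathcal I}\varrho_i$ and
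$$
\operatorname{Cov}(f^2,\widetilde f^2)
=|\mathcal I|\operatorname{Var}(f_\omega^2)+4u^2\sum_{\substack{i,i'\in\mathcal I\\ i<i'}}\varrho_i\varrho_{i'}
\le C\sum_{i\in\mathcal I}(u^2+u|\varrho_i|).
$$
Use independence across groups, (B.3), and $N\le Cn$. For the full sample,
$$
\mathbb E_0\bar L^2\le\Big[1+\frac2G\exp\{C\min(nu,\ n^2u^2/N)\}\Big]^k.
$$
This is at most $e^2$ if the expression in braces is at most $(\log p)/3$.

*Step 4: the amplitudes.* For a small constant $\eta$, take either $u=\eta\sqrt{N\log p}/n$, or $N=1$ and $u=\eta\log p/n$. Both choices meet the condition of Step 3.

Both satisfy $uN^{2s/q}\le\eta/k$, which gives the Hölder constraint. Both also satisfy $\sup|f|^2\le Ckr\le C\eta k\rho_n\le1/4$.

By (B.1), the risk is at least a constant times $ku$. This yields the two terms of $\rho_n$. Comparing the null laws with $r=0$ and $r=1/(2\sqrt n)$ yields $n^{-1/2}$. ∎

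**Proof of Corollary 2.** Take a net of the index matrices with mesh $n^{-1/\min(1,s_1,s_2)}$. For each pair of net points, take the sums of piecewise polynomials, of degree less than $\max(s_1,s_2)$, on $N$ cubes in each of the two indices. Then $d\le CN$ and $\bar x\le Cp\log n$. Some candidate has
$$
a_m\le C(N^{-s_1/q}+n^{-1}),\qquad b_m\le C(N^{-s_2/q}+n^{-1}).
$$
Let $N/n^{q/(4s)}\to\infty$ slowly enough that $Np\log n=o(n)$. Then $a_mb_m=o(n^{-1/2})$ and $\kappa=o(\sqrt n)$. Theorem 2(a) applies. ∎
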